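# Collision-Free Teachers: When Consistency Mid-Training Has a Learnable Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Mid-Training (CMT) regresses the endpoint of a teacher's solver trajectory on each intermediate state. Its default teacher is a multistep solver, whose future depends on a history that the student never sees. We ask whether the endpoint is nevertheless a function of the state. For exact denoisers we prove a zero–one law: at each step of a linear solver, either the least achievable CMT loss vanishes for all data, or for some data no student explains more than an arbitrarily small fraction of the target. DPM-Solver++(2M) is safe for all data and trajectory lengths exactly when the ratio of consecutive noise levels is at most $3/2$. DPM-Solver++(3M), which CMT uses, is unsafe at every step size, even on data that it samples almost perfectly. There is no order barrier, however. Safe explicit solvers of every order $p$ exist with one denoiser call per step, and in the Adams family they need to store $p^{5/2}$ past evaluations, up to logarithmic factors.

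## 1 Introduction

Flow map models, such as consistency models (Song et al., 2023), learn to jump along the probability flow ODE (PF-ODE) of a diffusion model. Hu et al. (2025) initialize them by CMT: a teacher solver is run once from noise, and every state on its path is labeled with the final sample. Their gradient-bias guarantee assumes that this regression has been solved to a small error $\varepsilon$.

For the exact ODE, or for a one-step solver, the label is a function of the state. CMT's main experiments instead use a third-order *multistep* solver. Two of its trajectories might reach the same point with different histories and then separate, giving one input two labels. Classical convergence theory makes this harmless when the step is small relative to the denoiser's Lipschitz constant. That constant depends on the data and is very large near the boundary between two modes. This raises the question:

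> *For which teacher solvers is the CMT target a function of the CMT input, whatever the data?*

We answer it in three parts. Theorem 3.1 reduces the question to a condition on the solver's coefficients and shows that failure is total in the worst case. Theorem 3.2 decides the condition for DPM-Solver++. Theorem 4.1 determines, up to logarithms, how much memory a safe Adams solver of order $p$ needs. The positive results are dimension-free and assume no bound on the Lipschitz constant.

## 2 Preliminaries and Related Work

### 2.1 Diffusion Models and Multistep Teachers

Let $X\sim p_{\rm data}$ have bounded support in $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. We index noise levels in sampling order, $t_0>\dots>t_M>0$, and put $\lambda_n=1/t_n$. In the variable $y=x_t/t$, the PF-ODE of Karras et al. (2022) reads $dy/d\lambda=D(y,\lambda)$. The denoiser at level $n$ is

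$$D_n(y)=\mathbb E[X\mid \lambda_nX+Z=y],\qquad \nabla D_n(y)=\lambda_n\operatorname{Cov}(X\mid\lambda_nX+Z=y)\succeq0. \tag{1}$$

A *linear solver* is a recursion with fixed real weights,

$$y_n=y_0+\sum_{k<n}w_{nk}D_k(y_k),\qquad n\le M. \tag{2}$$

Its output is $\hat x=D_M(y_M)$, the usual last step to $t=0$. We write $\phi_n$ for the map $y_0\mapsto y_n$. All results hold both for the Gaussian seed $y_0=Z$ and for the exact seed $y_0=\lambda_0X+Z$.

**DPM-Solver++.** On the uniform log-SNR grid $\lambda_{n+1}=q\lambda_n$, the multistep solvers of Lu et al. (2022) take, after lower-order warm-up steps, the form

$$y_{n+1}=y_n+(\lambda_{n+1}-\lambda_n)\big[D_n+a_1(D_n-D_{n-1})+a_2(D_n-2D_{n-1}+D_{n-2})\big], \tag{3}$$

where $D_k$ abbreviates $D_k(y_k)$. DDIM (Song et al., 2021) has $a_1=a_2=0$. The solver 2M has $a_1=\frac12$, $a_2=0$ and a DDIM first step.

By 3M we mean any solver that follows (3) for $n\ge2$ with

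$$\tfrac12\le a_1\le \tfrac q2,\qquad a_2\ge\tfrac13. \tag{4}$$

Quadratic extrapolation in log-SNR gives $a_1=\mathbb Eu$ and $a_2=\frac12\mathbb E(u+u^2)$, where $u$ has density proportional to $q^u$ on $[0,1]$. These values satisfy (4), as does the implementation variant that halves the $u^2$ term.

### 2.2 Consistency Mid-Training and Its Floor

With the squared distance, the infimum of the CMT loss over all students is the average over $N$ of the *floors*

$$F_N=\inf_f\ \mathbb E\,|f(y_N)-\hat x|^2 .$$

The "Slow CMT" variant of Hu et al. restarts the solver from each input, so it has no floor. A positive floor is thus a cost of reusing intermediate states, which is also what makes CMT cheap.

### 2.3 Related Work

**Invertible Samplers.** By (1), a DDIM step is the identity plus a monotone map, so it is injective. Hong et al. (2024) give iterative algorithms for inverting DPM-solvers. Reversible samplers such as EDICT (Wallace et al., 2023) are invertible on an enlarged state. We ask instead whether a *single* state determines a multistep trajectory.

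**Numerical Analysis.** Kirchgraber (1986) showed that strictly stable multistep methods reduce to one-step methods on an invariant manifold, for steps small relative to the Lipschitz constant. Explicit strong-stability-preserving methods exist at every order (Németh and Ketcheson, 2015), again under a problem-dependent step restriction.

Our Lemma A.1 is a time-reversed form of the diagonal-stability criteria for implicit Runge–Kutta equations (Hundsdorfer and Spijker, 1987; Kraaijevanger and Schneid, 1991), proved by the duality of Barker et al. (1978). Lemma A.3 uses the frequency-domain method of G-stability (Dahlquist, 1978) on a rescaled circle, as in dominance theory (Forni and Sepulchre, 2019). Appendix B uses the random energy model, whose connection with denoisers is known (Biroli et al., 2024). These tools are classical. To our knowledge, the three theorems are new.

## 3 Collision-Free Teachers for Mid-Training

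### 3.1 A Zero–One Law for the Floor

Call a pair of vectors $(\delta,g)$ *admissible* if $g=0$ or $\langle\delta,g\rangle>0$. A **collision at step $N$** consists of vectors $\delta_0\ne0$ and $g_0,\dots,g_{M-1}$ in some Euclidean space such that, with

$$\delta_n=\delta_0+\sum_{k<n}w_{nk}g_k,$$

every pair $(\delta_n,g_n)$ is admissible and $\delta_N=0$. It **reopens** at $R>N$ if $\delta_R\neq0$. Let $\mathcal N_R$ be the set of steps having a collision that reopens at $R$. These notions depend only on the weights.

**Theorem 3.1 (Zero–One Law).** *Fix a linear solver and $\varepsilon>0$.*

1. *If $N\notin\mathcal N_M$, then $F_N=0$ for all data. If there is no collision at $N$, then $\phi_N$ is a diffeomorphism of $\mathbb R^d$ for all data.*
2. *For some finitely supported $p_{\rm data}$, we have $F_N\ge(1-\varepsilon)\,\mathbb E|\hat x|^2$ for all $N\in\mathcal N_M$, and $\mathbb E|\hat x|^2>0$.*
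3. *If $w_{M,M-1}>0$, then for some finitely supported $p_{\rm data}$ with total variance $V>0$,*

$$W_2^2\big(\operatorname{law}(\hat x),p_{\rm data}\big)\le\varepsilon V\qquad\text{and}\qquad F_N\ge(1-\varepsilon)V\quad\text{for all }N\in\mathcal N_{M-1}.$$

In part 3 the denoiser is exact and the teacher's samples are nearly perfect. Yet at the colliding steps, no student does appreciably better than a constant. The proof is in Appendix B.

### 3.2 DPM-Solver++ as a Teacher

**Theorem 3.2 (DPM-Solver++).** *Let $q>1$.*

1. *The solver (3) with a DDIM first step, $a_2=0$ and $0\le a_1\le\min\{\frac12,\frac1{2q-1}\}$ has no collisions. In particular, 2M has none when $q\le3/2$.*
2. *If $q>3/2$, there is $N_0(q)$ such that 2M has $N\in\mathcal N_R$ whenever $N_0\le N<R\le M$.*
3. *The conclusion of part 2 holds for 3M at every $q>1$, with $N_0=18$. If $q>11/7$, it holds with $N_0=4$.*

The proof is in Appendix C. The collisions for 3M live in the plane, and Step 1 of Appendix B turns them into a positive floor already in $\mathbb R^3$.

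Sixteen evaluations over EDM's noise range $[0.002,80]$ give $q\approx2$. Theorem 3.1(3) then applies to 3M at all steps $4\le N\le M-2$. On that range, 2M meets the threshold from 27 steps on. On coarser grids, lowering $a_1$ to $1/(2q-1)$ restores the guarantee at no computational cost.

### 3.3 Teachers of Higher Order

Let $b(z)=\sum_{j=0}^Lb_jz^j$ and $h=1/M$. The *Adams solver* with *memory* $L$ is

$$y_{n+1}=y_n+h\sum_{j=0}^Lb_jf_{n-j},\qquad f_k=\lambda'(kh)\,D_k(y_k),\qquad \lambda_k=\lambda(kh). \tag{5}$$

It has *order $p$* if $b(e^{-s})=(e^s-1)/s+O(s^p)$.

We take the schedule $\lambda(s)=\lambda_0(\lambda_M/\lambda_0)^{s^{p+1}}$ and set $f_k=0$ for $k\le0$. No warm-up is then needed. Indeed, the exact solution, extended as a constant to $s<0$, has a Lipschitz $p$-th derivative. Every local error is therefore $O(h^{p+1})$, and Grönwall's inequality gives global error $O(h^p)$.

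**Proposition 3.3.** *The following solver has order three and no collisions:*

$$y_{n+1}=y_n+\tfrac h{12}\,(19f_n-7f_{n-1}-f_{n-5}+f_{n-6}).$$

The proof is in Appendix D.1. With a collision-free teacher, one state determines the whole trajectory, so the Mean Flow version of the CMT loss also has zero floor.

## 4 Theoretical Analysis of the Memory Cost

Unconditional guarantees for multistep methods often come with an order barrier. For example, A-stability limits the order to two (Dahlquist, 1963). Here the obstruction is quantitative. Let $L(p)$ be the least memory of an order-$p$ Adams solver that has no collisions for any $M$.

**Theorem 4.1 (Memory Barrier).** *There are absolute constants $c,C>0$ such that, for all $p\ge2$,*

$$c\,\frac{p^{5/2}}{(\log p)^{3/2}}\ \le\ L(p)\ \le\ C\,p^{5/2}\log p .$$

*Every order-$p$ Adams solver with memory less than $L(p)$ has $N\in\mathcal N_R$ for all sufficiently large $N$ and all $N<R\le M$.*

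Memory $L$ allows order $L+1$ in general. It allows only order $L^{2/5+o(1)}$ if the CMT floor must vanish for all data. The proof is in Appendix D.

## 5 Conclusion

Whether CMT has a well-defined target for all data is decided by the teacher's coefficients, and good sample quality does not certify it. DPM-Solver++(2M) passes up to noise ratio $3/2$, 3M fails on long trajectories at every ratio, and longer memory restores the guarantee at every order. These are worst-case results for exact denoisers, and the extreme examples are high-dimensional. They do not measure the floor for trained or guided networks on images. The logarithmic gap in Theorem 4.1 remains open.

## References

- Barker, Berman, Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra*, 1978.
- Biroli, Bonnaire, De Bortoli, Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
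- Bovier. *Statistical Mechanics of Disordered Systems*. Cambridge, 2006.
- Dahlquist. A special stability problem for linear multistep methods. *BIT*, 1963.
- Dahlquist. G-stability is equivalent to A-stability. *BIT*, 1978.
- Forni, Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Trans. Automat. Control*, 2019.
- Hong, Lee, Jeon, Bae, Chun. On exact inversion of DPM-solvers. *CVPR*, 2024.
- Hu, Lai, Mitsufuji, Ermon. CMT: Mid-training for efficient learning of consistency, mean flow, and flow map models. arXiv:2509.24526, 2025.
- Hundsdorfer, Spijker. On the algebraic equations in implicit Runge–Kutta methods. *SIAM J. Numer. Anal.*, 1987.
- Karras, Aittala, Aila, Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- Kirchgraber. Multi-step methods are essentially one-step methods. *Numer. Math.*, 1986.
- Kraaijevanger, Schneid. On the unique solvability of the Runge–Kutta equations. *Numer. Math.*, 1991.
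- Lu, Zhou, Bao, Chen, Li, Zhu. DPM-Solver++. arXiv:2211.01095, 2022.
- Németh, Ketcheson. Existence and optimality of strong stability preserving linear multistep methods. arXiv:1504.03930, 2015.
- Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.
- Song, Meng, Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- Song, Dhariwal, Chen, Sutskever. Consistency models. *ICML*, 2023.
- Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Wallace, Gokul, Naik. EDICT: Exact diffusion inversion via coupled transformations. *CVPR*, 2023.

## A Prerequisites

Auxiliary notation is local to each appendix. For a step $N$, put $B_{nk}=w_{Nk}-w_{nk}$ for $0\le n,k<N$, where $w_{nk}=0$ if $k\ge n$. The condition $\delta_N=0$ then gives $\delta_n=-\sum_kB_{nk}g_k$.

**Lemma A.1.** *There is no collision at $N$ if and only if every principal submatrix $B_S$ admits a nonzero diagonal $\Omega\succeq0$ with $\Omega B_S+B_S^\top\Omega\succeq0$.*

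*Proof.* A collision with $S=\{k<N:g_k\ne0\}$ gives a Gram matrix $\Gamma$ such that $\operatorname{diag}(B_S\Gamma)$ is entrywise negative. Conversely, such a $\Gamma$ gives a collision: at $n=\min S$ we have $\delta_0=\delta_n\neq0$. The convex cone $\{\operatorname{diag}(B_S\Gamma):\Gamma\succeq0\}$ misses the open negative orthant exactly when some nonzero diagonal $\Omega\succeq0$ has $\operatorname{tr}(\Omega B_S\Gamma)\ge0$ for all $\Gamma\succeq0$. ∎

**Lemma A.2.** *Suppose a collision at $N$ has $\delta_n\ne0$ for all $n<N$. If $R>N$ and $w_{Rk}\ne w_{Nk}$ for some $k<N$, then $N\in\mathcal N_R$.*

*Proof.* Replace each vanishing $g_n$, $n<N$, by a small positive multiple of $\delta_n$, and recompute $\delta=-Bg$. All $N$ inequalities are now strict, so they hold on an open set of $g$. Set $g_n=0$ for $n\ge N$. Then $\delta_R=\sum_{k<N}(w_{Rk}-w_{Nk})g_k$ does not vanish identically on that set. ∎

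For an Adams solver, put $c_j=b_0+\dots+b_{j-1}$ and

$$K(z)=\frac{z\,b(z)}{1-z}=\sum_{j\ge1}c_jz^j .$$

Nonnegative rescaling of $g_k$ preserves admissibility. We may therefore work with $G_k=h\lambda'(kh)g_k$ and the weights $c_{n-k}$.

**Lemma A.3.** *If $b(1)=1$ and $\operatorname{Re}K<0$ on a circle $|z|=r>1$, the solver has no collisions.*

*Proof.* The function $K$ has winding number zero on the circle and one pole inside it. Hence its only zero inside is a simple one at $0$, and $b$ has no zeros in $|z|\le r$.

Take a collision at $N$. For $n<0$, set $G_n=0$ and $\delta_n=\delta_0$. For $n\ge N$, redefine $G_n$ by $\sum_jb_jG_{n-j}=0$, so that $\delta_n=0$ for all $n\ge N$.

Let $\hat G=\sum G_nz^n$ and $\hat\delta=\sum\delta_nz^n$. Both converge absolutely on the circle, the first because $b\hat G$ is a polynomial. The recursion gives $\hat\delta=K\hat G$. By Parseval's identity,

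$$0\le\sum_nr^{2n}\langle G_n,\delta_n\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}K(re^{i\varphi})\,|\hat G(re^{i\varphi})|^2\,d\varphi .$$

Thus $G=0$ and $\delta_0=\delta_N=0$, a contradiction. ∎

## B Analysis of the Floor: Proof of Theorem 3.1

**Part 1.** By (1), $D_n(y)-D_n(y')=A(y-y')$ for a symmetric $A\succeq0$. So the differences along two trajectories form admissible pairs, and so do the derivatives along one trajectory.

If $N\notin\mathcal N_M$, equal values of $y_N$ force equal values of $y_M$. Hence $\hat x$ is a function of $y_N$, and this function is Borel by continuity and $\sigma$-compactness. If there is no collision at $N$, then $\phi_N$ is injective with nonsingular Jacobian. It is onto by Brouwer's theorem, because $\phi_N-\mathrm{id}$ is bounded.

**Parts 2 and 3.** Let $R=M$ for part 2 and $R=M-1$ for part 3. Assume $\mathcal N_R\neq\emptyset$; otherwise the construction below works with a point mass and a single mark in Step 2 (and any $\lambda_*<\lambda_0$ if $R=0$). Fix $\lambda_*\in(\lambda_{R-1},\lambda_R)$, put $\alpha=\lambda_*/\lambda_R<1$, and let $\epsilon>0$.

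**Step 1: Realizing one collision.** Take a collision in $\mathbb R^k$ at $N$ that reopens at $R$, and set $g_R=\delta_R$. For $0\le j\le R$ and a *mark* $s=\pm1$, place an atom at

$$x_{j,s}=(s\kappa g_j,\lambda_j)\in\mathbb R^{k+1}$$

with mass proportional to $e^{-A\lambda_j^2/2}$. Coinciding atoms keep their separate marks.

Consider level $n\le R$ and points within a bounded distance of $(s\kappa\delta_n,A)$. Up to a common constant, the log posterior weight of $x_{j,s'}$ is $-\frac A2(\lambda_j-\lambda_n)^2+O_\kappa(1)$. The log odds of $x_{n,s}$ against $x_{n,-s}$ are $2\lambda_n\kappa^2\langle g_n,\delta_n\rangle+O(\kappa)$. Choosing first $\kappa$ and then $A$ large therefore makes $D_n$ arbitrarily $C^1$-close to the constant $x_{n,s}$ there.

By induction, on the unit ball around $(s\kappa\delta_0,A)$, the map $\phi_n$ is $C^1$-close to the translation that moves the center to

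$$\Big(s\kappa\delta_n,\ A+\sum_{j<n}w_{nj}\lambda_j\Big).$$

At step $N$, the two balls are mapped diffeomorphically onto sets containing a common ball. At step $R$, their posteriors favor opposite marks.

Let $\pi(a)$ be the posterior law of the mark at step $R$, starting from the seed $a$. Let $a,a'$ be seeds that are conditionally i.i.d. given $\phi_N(a)$. The seed density is positive, so $\mathbb P(\pi(a)\ne\pi(a'))>0$.

**Step 2: Taking products.** Let $\mu$ be the product of $m$ copies of this law for each $N\in\mathcal N_R$. Its marks are sign vectors $i\in\mathcal I$, and the solver acts independently on the factors.

Let $\tilde\pi$ be the probability vector proportional to $\pi^\alpha$. Hellinger affinity is multiplicative over factors. By Step 1, we can therefore fix $m$ so that, for every $N\in\mathcal N_R$,

$$\mathbb E\sum_i\sqrt{\tilde\pi_i(a)\,\tilde\pi_i(a')}\le\epsilon. \tag{6}$$

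From now on, $D_n$ and $\phi_n$ refer to $\mu$.

**Step 3: Adding a large, initially invisible component.** Let $X'\sim\mu$ have mark $I$, and let $J$ be independent and uniform on $\{1,\dots,\ell\}$. The data are

$$X=(X',\Lambda\mathbf e_{IJ}),\qquad\Lambda=\sqrt{2\log\ell}/\lambda_*,$$

where the $\mathbf e_{ij}$ form an orthonormal basis of the added coordinates. We let $\ell\to\infty$, so $V=(1+o(1))\Lambda^2$. Write points as $(a,b)$ and the solver maps for these data as $\Phi_n$. The exponent $c>0$ may change from line to line.

At level $n$, the posterior $Q_{ij}$ of $(I,J)$ is proportional to the $\mu$-posterior of mark $i$ times

$$k_{ij}(b)=\ell^{-1}\exp\big(\lambda_n\Lambda b_{ij}-\lambda_n^2\Lambda^2/2\big).$$

The posterior of $X'$ is its $\mu$-posterior reweighted by $Z_i=\sum_jk_{ij}$.

Let $n<R$ and $\theta=\lambda_n/\lambda_*<1$. If $b_{ij}\le\sqrt{2\log\ell}+2$, then $k_{ij}\le\ell^{-(1-\theta)^2+o(1)}$. For Gaussian $b$, restrict the sum $Z_i$ to terms with $b_{ij}\le\sqrt{2\log\ell}$. Its mean tends to $1$, and its variance is $O(\ell^{-c})$. Hence there is a set $E$ of Gaussian probability $1-o(1)$ on which $\max b_{ij}\le\sqrt{2\log\ell}$ and $Z_i=1+o(1)$, for all $i$ and all $n<R$.

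Let $E_r$ be the $r$-neighborhood of $E$. Since

$$|\nabla\sqrt{Z_i}|^2\le\tfrac14\lambda_n^2\Lambda^2\max_jk_{ij},$$

we have $Z_i=1+o(1)$ and $|Q|=O(\ell^{-c})$ throughout $E_2$. The posterior covariance blocks involving the added coordinates have Frobenius norm $O(\Lambda^2|Q|)$. By (1), the new denoiser is $(D_n(a),0)+o(1)$ there, both in value and in the Frobenius norm of its Jacobian.

The first two derivatives of each $D_n$ are bounded. Induction and the chain rule give, uniformly for $n\le R$, all $a$, and $b\in E_1$,

$$|\Phi_n-\phi_n\times\mathrm{id}|+\|\nabla\Phi_n-\nabla(\phi_n\times\mathrm{id})\|_F=o(1). \tag{7}$$

The $b$-component of the difference is $O(\ell^{-c})$.

Let $P$ be the product of the seed law for $\mu$ with the Gaussian law of $b$. For the Gaussian seed, this is the seed law. For the exact seed and $R\ge1$, the density relative to $P$ is a convex combination of the $Z_i$ at level $0$, so the total variation distance is $o(1)$. As $\hat x/\Lambda$ is bounded, we may assume that the seed has law $P$. (In the degenerate case $R=0$ with the exact seed, the true coordinate $J$ dominates both posteriors, so $\hat x/\Lambda=X/\Lambda+o_{\mathbb P}(1)$ and part 3 is immediate.)

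**Step 4: Small errors reveal nothing.** Conditional variance is not continuous under small perturbations, so (7) needs a further argument. Fix $N\in\mathcal N_R$.

The map $\phi_N$ is analytic and onto. By Sard's theorem its Jacobian determinant is not identically zero, so it is nonzero almost everywhere. Choose a smooth cutoff $\chi(a)$, compactly supported in the regular set, that equals $1$ with probability at least $1-\epsilon$. By (7) and the inverse function theorem, on $\operatorname{supp}\chi\times E_1$ we can write

$$\Phi_N=(\phi_N\times\mathrm{id})\circ(\mathrm{id}+u),\qquad |u|+\|\nabla u\|_F=o(1).$$

Multiply $u$ by $\chi(a)(1-\operatorname{dist}(b,E))_+$. The same bound then holds globally, and $T=\mathrm{id}+u$ is a bi-Lipschitz bijection.

Write the density of $P$ as $e^{-U}$. The operator norm of $\nabla^2U$ is bounded independently of $\ell$. Changing variables as in Talagrand (1996),

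$$\mathrm{KL}(T_\#P\,\|\,P)=\mathbb E\big[U\circ T-U-\log\det(I+\nabla u)\big]=\mathbb E\big[\langle\nabla U,u\rangle-\operatorname{div}u\big]+o(1).$$

The last expectation vanishes by integration by parts. Thus $Ty_0$ has law within $o(1)$ of $P$ in total variation. Moreover, $y_N=(\phi_N\times\mathrm{id})(Ty_0)$ with probability at least $1-\epsilon-o(1)$.

**Step 5: The label.** Define the probability vector $Q^*_{ij}(a,b)\propto\pi_i(a)e^{\lambda_R\Lambda b_{ij}}$. By (7) and $\Lambda\ell^{-c}\to0$, the actual posterior at step $R$ satisfies

$$Q_{ij}=(1+o(1))\,Q^*_{ij}(Ty_0)$$

uniformly in $i,j$ whenever $b\in E$.

We use the standard limit theorem for the random energy model (Ruelle, 1987; Bovier, 2006, Ch. 9). For $\ell$ independent standard Gaussians $b_j$ and $\alpha\in(0,1)$, the ranked numbers $\exp(\sqrt{2\log\ell}\,b_j/\alpha)$, after deterministic rescaling, converge in law as summable sequences to a Poisson process of intensity $\alpha x^{-\alpha-1}dx$.

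Multiplying the points by $\pi_i$ multiplies this intensity by $\pi_i^\alpha$. So, given $a$, the ranked entries of $Q^*$ converge to a law depending only on $\alpha$, with distinct positive entries. Their marks become i.i.d. with law $\tilde\pi(a)$.

For part 2, put $Y=Q^*$. For part 3, let $Y$ be the basis vector at the largest entry of $Q^*$. In both cases,

$$\hat x/\Lambda=(0,Y(Ty_0))+o_{\mathbb P}(1). \tag{8}$$

This is immediate in part 2. In part 3, the $b$-component of $y_M$ is $b+w_{M,M-1}\Lambda Q+O(\ell^{-c})$. The final posterior weights are therefore proportional to

$$Q_{ij}^{\lambda_M/\lambda_R}\exp\big(\lambda_Mw_{M,M-1}\Lambda^2Q_{ij}+O_{\mathbb P}(1)\big),$$

uniformly in $i,j$. They concentrate on the largest $Q_{ij}$, since its lead over the second largest is bounded below in probability.

In both cases $\mathbb E[\sum_jY_{ij}\mid a]\to\tilde\pi_i(a)$. Put $Y'=Y(a',b)$. The contribution of mark $i$ to $\langle Y,Y'\rangle$ is at most both $\sum_jY_{ij}$ and $\sum_jY'_{ij}$. Hence (6) gives $\mathbb E\langle Y,Y'\rangle\le\epsilon+o(1)$.

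The least error in predicting $Y$ from $(\phi_N(a),b)$ is $\mathbb E|Y|^2-\mathbb E\langle Y,Y'\rangle$. Predictors may be projected onto the unit ball, so the loss is at most $4$. Step 4 and (8) now give

$$F_N/\Lambda^2\ge\mathbb E|Y|^2-5\epsilon-o(1),\qquad \mathbb E|\hat x|^2/\Lambda^2=\mathbb E|Y|^2+o(1).$$

The limit of $\mathbb E|Y|^2$ is positive and independent of $\epsilon$, which proves part 2.

In part 3, $|Y|=1$. Reflecting the first $k$ coordinates of a factor of $\mu$ flips its mark and commutes with the solver. Together with permutations of $b$, this shows that $Y$ is uniform on the $\mathbf e_{ij}$. Hence (8) gives $W_2^2(\operatorname{law}(\hat x),p_{\rm data})=o(\Lambda^2)$. ∎

## C Analysis of DPM-Solver++: Proof of Theorem 3.2

**Part 1.** Put $G_n=w_{n+1,n}g_n$. Then $\delta_1=\delta_0+G_0$ and, for $n\ge1$,

$$\delta_{n+1}=u_n+G_n,\qquad u_n:=\delta_n-\theta_{n-1}G_{n-1}.$$

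Here $\theta_0=qa_1\le\frac34$, and $\theta_n=qa_1/(1+a_1)\le\frac12$ for $n\ge1$. We show by induction that $\delta_n$ and $u_n$ are nonzero and make an angle below $45^\circ$.

For $n=1$, we have $u_1=\delta_0+(1-\theta_0)G_0$. Hence

$$\langle\delta_1,u_1\rangle\ge|\delta_0|^2+\tfrac14|G_0|^2\ge|\delta_0||G_0|,$$

and this inner product is positive. The parallelogram spanned by $\delta_1$ and $u_1$ has area at most $\frac34|\delta_0||G_0|$. So the tangent of the angle is at most $\frac34$.

For the induction step, if $G_n=0$ then $\delta_{n+1}=u_{n+1}=u_n$. Otherwise, admissibility makes the angle between $G_n$ and $u_n$ less than $135^\circ$. Therefore

$$|\delta_{n+1}|^2>|u_n|^2-\sqrt2\,|u_n||G_n|+|G_n|^2\ge\tfrac12|G_n|^2 .$$

It follows that $|u_{n+1}-\delta_{n+1}|\le\frac12|G_n|<|\delta_{n+1}|/\sqrt2$, which closes the induction.

**Parts 2 and 3.** After the warm-up, the differences obey

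$$\delta_{n+1}=\delta_n+G_n-\beta G_{n-1}+\gamma G_{n-2},\qquad \beta=\frac{q(a_1+2a_2)}{1+a_1+a_2},\quad\gamma=\frac{q^2a_2}{1+a_1+a_2}. \tag{9}$$

It suffices to find one collision of (9), with $G_n=0$ for $n<0$. Suppose its first zero is at $N'$. Delaying it by at least two steps avoids the warm-up and places the first zero at any $N\ge N'+2$. Lemma A.2 then applies. Indeed, after rescaling, rows $R$ and $N$ differ by $-\beta$ in column $N-1$ if $R=N+1$. If $R>N+1$, they differ by $\gamma-\beta$ and $\gamma$ in columns $N-1$ and $N-2$.

**Case 1: $\beta>1$.** Take $\delta_0=\beta-1$, $G_0=1$ and $G_1=0$. Then $\delta_2=0$. For 3M, (4) gives $\beta\ge7q/11$, so this case covers $q>11/7$.

**Case 2: $\beta=1$, $\gamma=0$.** Identify the plane with $\mathbb C$. Take $\delta_0=1$ and $(G_0,G_1,G_2)=(1+3i,\,-2+3i,\,-1)$. Then $\delta_3=0$.

In the remaining cases, $1-\beta+\gamma>0$. For any sequence $\xi_n\in\mathbb C$, the formulas

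$$G_n=\xi_{n+1}-\xi_n,\qquad\delta_n=\xi_n-\beta\xi_{n-1}+\gamma\xi_{n-2}$$

solve (9). Suppose $\xi$ is supported on $\{1,\dots,m\}$ and $\langle G_n,\delta_n\rangle>0$ for $1\le n\le m$. Reset $\xi_n=\epsilon\xi_1$ for all $n\le0$, with $\epsilon>0$ small. The strict inequalities persist, and $\delta_0,G_0$ become positive multiples of $\xi_1$. This gives a collision with $\delta_{m+3}=0$. It remains to find such a sequence $\xi$.

**Case 3: 2M with $\frac12<\beta=q/3<1$.** Take $\xi_n=r_ne^{i\pi n/4}$ with $r_n=\beta^{n/2}\sin\frac{\pi n}{m+1}$. Then

$$\langle G_n,\delta_n\rangle=r_n\Big(\frac{r_{n+1}+\beta r_{n-1}}{\sqrt2}-r_n\Big)=r_n^2\Big(\sqrt{2\beta}\,\cos\frac\pi{m+1}-1\Big),$$

which is positive for large $m$.

**Case 4: 3M with $\beta\le1$.** Here $q\le11/7$. By (4), $\gamma\ge2q^2/(8+3q)\ge\frac2{11}$. Also $\beta-\gamma\ge\frac5{11}$, because this is equivalent to

$$(11q-5)a_1+\big(6-11(q-1)^2\big)a_2\ge5,$$

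and the left side is at least $5+11(q-1)\big(\frac12-\frac{q-1}3\big)$.

Take $m=13$ and $\xi_n=r_ne^{i\pi n/3}$. Then

$$2\langle G_n,\delta_n\rangle=r_n(r_{n+1}-2r_n)+\beta\,r_{n-1}(r_n+r_{n+1})+\gamma\,r_{n-2}(r_n-2r_{n+1}). \tag{10}$$

The table gives our choice of $r_n$, and $11$ times the value of (10) at $(\beta,\gamma)=(\frac7{11},\frac2{11})$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $r_n$ | 20 | 41 | 53 | 57 | 55 | 49 | 41 | 33 | 25 | 18 | 12 | 7 | 3 |
| value | 220 | 81 | 563 | 213 | 33 | 165 | 533 | 97 | 231 | 102 | 50 | 29 | 21 |

Expression (10) is nondecreasing in $\beta$. It is also nondecreasing when $\beta$ and $\gamma$ increase equally. To see this, note that $r$ is log-concave, so $r_{n-1}r_n\ge r_{n-2}r_{n+1}$. It is unimodal, so $r_{n-1}r_{n+1}+r_{n-2}r_n\ge r_{n-2}r_{n+1}$.

Hence (10) is positive whenever $\gamma\ge\frac2{11}$ and $\beta-\gamma\ge\frac5{11}$. We obtain $N'\le16$, and so $N_0=18$. ∎

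## D Analysis of Memory

Put $e_j=c_j-1$, which vanishes for $j>L$. Define

$$H(s)=\sum_{j=1}^Le_je^{-js},\qquad E(s)=\frac1s-\frac1{e^s-1}=\frac12-\frac s{12}+O(s^3).$$

Order $p$ means that $\Delta:=E-H$ vanishes to order at least $p-1$ at $0$. In particular, some $e_j$ is nonzero when $p\ge2$.

This yields the last assertion of Theorem 4.1. Any collision can be delayed so that its first zero is at any sufficiently large $N$. If $j$ is the largest index with $e_j\neq0$, then rows $N$ and $R$ differ in column $N-j$, and Lemma A.2 applies.

### D.1 Proof of Proposition 3.3

Here $e_1=\frac7{12}$, $e_6=-\frac1{12}$, and the other $e_j$ vanish. So $\sum e_j=\frac12$ and $\sum je_j=\frac1{12}$, which is order three. On $|z|^2=\frac43$, with $x=|1-z|^2$,

$$\operatorname{Re}K\le-\frac12-\frac1{6x}+\frac7{24}\Big(\frac73-x\Big)+\frac{16}{81}\le\frac{13}{72}+\frac{16}{81}-\frac{\sqrt7}6<0 .$$

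Lemma A.3 applies. ∎

### D.2 Upper Bound in Theorem 4.1

We may assume $p\ge3$. Put $v=1-z$. Order $p$ means that $b$ agrees, up to $O(v^p)$, with

$$\int_0^1(1-v)^{-u}\,du=1+\frac v2+v^2S_*(v).$$

The Taylor coefficients lie in $[0,1]$, so $|S_*|\le2$ for $|v|\le\frac12$.

**A polynomial coordinate.** Let $\eta=c\,p^{-3/2}$ with $c$ small, and let $\mathcal D=\{|z|\le1+\eta\}$. Put $m=\lceil2\eta^{-1}\log(1/\eta)\rceil$ and

$$\zeta_0=\frac v{v+2\eta},\qquad W=1-\frac{v+2\eta}2,\qquad\zeta=\zeta_0\,(1-W^m).$$

Then $\zeta$ is a real polynomial of degree $m$ that vanishes at $v=0$. On $\mathcal D$ we have $|\zeta_0|\le1$ and $|W|\le1-\eta/2$. Hence, on $\mathcal D$,

$$|\zeta-\zeta_0|\le\eta,\qquad|\zeta|\le1+\eta,\qquad|1-\zeta|\le5\eta/|v|. \tag{11}$$

The set $\{|\zeta_0|\le1-1/p\}$ is a disc in the $v$-plane whose real diameter lies in $[-\eta,2p\eta]$. It is therefore contained in both $\mathcal D$ and $\{|v|\le\frac12\}$. By Rouché's theorem, $\zeta$ takes each value of modulus below $1-2/p$ exactly once in this disc. So $S_*=\psi(\zeta)$ near $v=0$, where $\psi$ has real Taylor coefficients and is analytic and bounded by $2$ on $\{|\zeta|<1-2/p\}$.

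Let $\Pi=2\sigma_{2p-1}-\sigma_{p-1}$, where $\sigma_k$ is the $k$-th Fejér mean of $\psi$. This polynomial has degree below $2p$, agrees with $\psi$ up to $O(\zeta^p)$, and is bounded by $6$ on the same disc. The maximum principle, applied to $\Pi(\zeta)/\zeta^{2p}$ outside that disc, gives $|\Pi|\le C$ on $\{|\zeta|\le1+1/p\}$.

**The solver.** Set

$$b=1+\frac v2+v^2S,\qquad S=(1-\zeta^p)^3\,\Pi(\zeta).$$

This has order $p$ and degree at most $5pm+2=O(p^{5/2}\log p)$. By (11), $|S|\le C(p\eta/|v|)^3$ on $\mathcal D$.

On $|z|=1+\eta$, put $\epsilon=|z|^2-1\in[2\eta,1]$. Then

$$\operatorname{Re}\Big(\frac zv+\frac z2\Big)=\frac\epsilon4-\frac{|v|^2}4-\frac\epsilon{2|v|^2}\le-\frac\epsilon{4|v|^2}\le-\frac\eta{2|v|^2}.$$

Since $K=z/v+z/2+zvS$, we obtain

$$|v|^2\operatorname{Re}K\le-\eta/2+Cp^3\eta^3.$$

This is negative for small $c$, and Lemma A.3 applies. ∎

### D.3 Lower Bound in Theorem 4.1

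Take a collision-free solver of order $p$. We may assume that $p$ is large and $L\le p^3$.

**Step 1: A positive measure.** Apply Lemma A.1 to a long interval $S$ of positive indices ending before $N-L$. There, $B_{nk}=1$ for $n\le k$ and $B_{nk}=-e_{n-k}$ for $n>k$. We obtain weights $\omega_n\ge0$, not all zero, such that the symmetric matrix with diagonal entries $2\omega_n$ and off-diagonal entries

$$\omega_k-e_{n-k}\,\omega_n\qquad(k<n)$$

is positive semidefinite.

Its $2\times2$ minors give $\omega_k\le C_b\,\omega_n$ for all $k<n$, where $C_b$ depends only on the solver. For a fixed $j$ with $e_j\neq0$, they also give $\omega_{k+j}\le C_b\,\omega_k$. So, away from the ends of $S$, the weights are positive and consecutive ratios are bounded above and below.

Normalize at the middle of $S$ and let $S$ grow. A subsequential limit is a positive sequence $(\omega_n)_{n\in\mathbb Z}$ with $\omega_0=1$ for which every finite section of the matrix is positive semidefinite. The set of all such sequences is convex, and it is compact in the product topology. The continuous map $\omega\mapsto(\omega_{n+1}/\omega_1)_n$ preserves it.

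The Schauder–Tychonoff theorem gives a fixed point, necessarily of the form $\omega_n=e^{2\eta n}$. Here $\eta\ge0$, because $\omega_k\le C_b\,\omega_n$ for all $k<n$. Dividing the matrix entries by $\sqrt{\omega_k\omega_n}$ gives a Toeplitz matrix. Herglotz's theorem then yields a positive symmetric measure $\nu$ on the circle with

$$\hat\nu(0)=2,\qquad\hat\nu(j)=e^{-\eta j}-e_je^{\eta j}\quad(j\ge1). \tag{12}$$

In particular, $|e_j|\le3e^{-\eta j}$.

Moreover, $\eta\to0$ as $p\to\infty$, uniformly over solvers. Otherwise, along some sequence, the functions $H$ would be uniformly bounded on a half-plane $\operatorname{Re}s>-\eta_0$. A subsequential limit would be analytic there and have the Taylor series of $E$ at $0$. This is impossible, since $E$ has a pole at $2\pi i$.

**Step 2: High order makes $\Delta$ small.** Fix a small absolute constant $c_0$ and put $\rho=\min\{c_0,\ \eta+p/L\}$. The bound on $e_j$ gives $|\Delta|\le4Le^p$ on $|s|\le\rho$. By Schwarz's lemma, $|\Delta|\le4e^2Le^{-p}$ on $|s|\le\rho':=\rho/e^2$.

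On the right half of the unit disc, $|\Delta|\le4L$. In that half-disc, the harmonic measure of $[-i\rho',i\rho']$ at a real point $s\le\frac12$ is

$$\tfrac2\pi\big(\arctan(\rho'/s)-\arctan(\rho's)\big)\ge c\,\rho/(\rho+s).$$

The two-constants theorem therefore gives

$$|\Delta(s)|\le CL\exp\big(-cp\rho/(\rho+s)\big),\qquad0\le s\le\tfrac12 .$$

Put $\sigma=\min\{c_0,\ c_1p\rho/\log p\}$, with $c_1$ a small absolute constant. For large $p$ we have $\eta\le\rho\le\sigma$ and $\sigma\ge p^{-2}$. Hence

$$|\Delta(s)|\le p^{-3}\le\sigma/p\qquad(0\le s\le2\sigma). \tag{13}$$

**Step 3: Positivity.** For $u>0$, let $\tau=\tanh(u/2)$ and

$$J(u)=\int\frac{\tau^2}{\tau^2+\tan^2(\varphi/2)}\,d\nu(\varphi).$$

Since $\nu\ge0$, the function $J$ is nondecreasing. Its integrand equals $\frac12\sinh u\,(P_u-\tau)$, where $P_u=\sum_{j\in\mathbb Z}e^{-u|j|}e^{ij\varphi}$ is the Poisson kernel.

For $u\in\{\sigma,2\sigma\}$, (12) and (13) give

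$$\int P_u\,d\nu=2+\frac2{e^{u+\eta}-1}-2H(u-\eta)=\frac2{u+\eta}+\frac u3+O(\sigma^3+\sigma/p).$$

Consequently,

$$J(u)=1-\frac{u^2}6+O\big(\eta/\sigma+\sigma^4+\sigma^2/p\big),$$

with absolute constants. For small $c_0$ and large $p$, the inequality $J(2\sigma)\ge J(\sigma)$ forces $\eta\ge c\,\sigma^3$.

Since $\eta\to0$, we must have $\rho\le\sigma<c_0$ for large $p$. Thus $\rho=\eta+p/L$ and

$$\rho\ge\eta\ge c\,(p\rho/\log p)^3 .$$

This gives $p/L\le\rho\le C(\log p/p)^{3/2}$, that is, $L\ge c\,p^{5/2}/(\log p)^{3/2}$. ∎
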